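# How Robust Is $\ell_1-\ell_p$ Minimization? Sharp Tail Conditions for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem $\min\|Ax-b\|_1+\lambda\|x\|_p^p$ with $0<p<1$ was proposed for sparse recovery under heavy-tailed noise. We ask how heavy the tails may be. For every $A$ of full row rank, we bound the residual of each global minimizer in weak $\ell_r$, $r=2(1-p)/(2-p)$, independently of $b$. We then take an $m\times n$ Gaussian matrix with $n\ge 2m$, a $k$-sparse signal with $k\log(en/k)=o(m)$, and i.i.d. noise with $\mathbb P(|w_1|\le t)\asymp t$ near zero. If $\log(en/k)=O(\log(n/m))$, global minimizers can be tuned to the rate $\sqrt{k\log(en/k)/m}$ if and only if the noise has a finite weak moment of order $r$. If $k$ is fixed and $n=O(m)$, they can be tuned to be consistent if and only if $t^{r/2}\mathbb P(|w_1|>t)\to0$. If $n/m\to\infty$ and the noise has a power tail of index below $r$, we find the exact asymptotic value of $\lambda$ at which they break down. For this purpose we determine the sharp constant in the $\ell_p$ quotient property of such matrices. In contrast, an iterative reweighted $\ell_1$ method with a sparse and accurate start stays accurate without any tail condition.

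**Keywords:** $\ell_1-\ell_p$ minimization, heavy-tailed noise, weak moment, quotient property, iterative reweighted $\ell_1$ method

## 1 Introduction

In compressed sensing, one recovers a vector $x^\circ\in\mathbb R^n$ with at most $k$ nonzero entries from $b=Ax^\circ+w$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $w$ is noise. The $\ell_1$ penalty shrinks large entries, so it is often replaced by $\|x\|_p^p=\sum_i|x_i|^p$ with $0<p<1$. With the squared loss this gives

$$\min\ \tfrac12\|Ax-b\|_2^2+\lambda\|x\|_p^p. \tag{1}$$

Chen et al. [3] bounded the nonzero entries of local minimizers of (1) from below, and Lu [9] developed reweighted methods with a fixed smoothing parameter. Statistical properties were studied in [6, 17].

To accommodate heavy-tailed noise, Xiu, Kong, Li and Qi [16] studied the $\ell_1-\ell_p$ problem

$$\min\ F(x):=\|Ax-b\|_1+\lambda\|x\|_p^p \tag{2}$$

and extended the lower bounds and the reweighted methods to it. The choice of loss is well supported in the convex case $p=1$. There, Wang [14] proved the error bound $O(\sqrt{k\log n/m})$ with no moment assumption on the noise; see also [2]. For nonconvex robust estimators, Loh [8] proved error bounds for stationary points in a neighborhood of $x^\circ$. Outliers in the rows of $A$ are known to break down the estimator with $p=1$ [1], but here only $b$ is noisy.

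These results leave a basic question. *Does problem (2) inherit the robustness of its loss, and if not, which noise can it tolerate?* The loss grows linearly and the penalty sublinearly, so a large outlier can be cheaper to interpolate than to leave in the residual. Raising $\lambda$ prevents this, but the lower bound of [16] then forbids small nonzero entries. We show that the balance is governed by the exponent

$$r=\frac{2(1-p)}{2-p}\in(0,1). \tag{3}$$

We first prove a counterpart of the lower bound theory: for $A$ of full row rank, the residual of a global minimizer has an upper bound that does not depend on $b$. Under the Gaussian model (A1)–(A2) of Subsection 2.3, we then obtain the following.

- The rate $\sqrt{k\log(en/k)/m}$ is attainable if $\sup_t t^r\mathbb P(|w_1|>t)<\infty$. This covers Cauchy noise for every $p$. The condition is necessary when $\log(en/k)=O(\log(n/m))$.
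- For fixed $k$ and $n=O(m)$, consistency is attainable if and only if $t^{r/2}\mathbb P(|w_1|>t)\to0$.
- For power tails of index $\alpha<r$, we determine the best attainable rate. If also $n/m\to\infty$, we determine the critical value of $\lambda$, including its constant and its limit law.

The negative statements hold for all $\lambda$ simultaneously, so no tuning rule avoids them. For example, let $p=1/2$, $n=5m$ and $k$ be fixed, and let the noise be symmetric $\alpha$-stable. The error is $O_P(\sqrt{\log m/m})$ for $\alpha\ge2/3$. The best rate is $m^{1/(3\alpha)-1}$ for $1/3<\alpha<2/3$, and consistency fails for $\alpha\le1/3$.

The critical value of $\lambda$ depends on the $\ell_p$ cost of interpolation. Extending Wojtaszczyk [15], Saab and Yılmaz [11] proved the $\ell_p$ quotient property of sufficiently wide Gaussian matrices. It bounds this cost by a constant multiple of $m^{1-p}\log^{p/2-1}(n/m)$. We prove a matching lower bound and find the exact constant when $n/m\to\infty$ and $\log n=o(m)$. We are not aware of an earlier determination of this constant or of the tail conditions above.

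Section 2 contains the residual bound and the random model. The quotient constant is computed in Section 3, and the error of global minimizers is analyzed in Section 4. Section 5 treats the reweighted method, and Section 6 gives some remarks.

## 2 Preliminary

This section bounds the residuals of global minimizers of (2) and collects the probabilistic estimates used later.

### 2.1 Notation

We fix $p\in(0,1)$ and put $\gamma=1-p/2$, so that $r\gamma=1-p$ and $\gamma>p/2$. The columns of $A$ are $A_1,\dots,A_n$. The absolute values of the entries of $w$ are ordered as $w_{(1)}\ge w_{(2)}\ge\cdots$, and $\|w\|_{r,\infty}=\sup_j j^{1/r}w_{(j)}$.

The *effective sparsity* $s(h)$ of $h\ne0$ is defined by $\|h\|_p^p=s(h)^\gamma\|h\|_2^p$. By Hölder's inequality,

$$1\le s(h)\le\|h\|_0,\qquad \|h\|_1\le\sqrt{s(h)}\,\|h\|_2. \tag{4}$$

For $A$ of full row rank, let

$$Q(y)=\min\{\|x\|_p^p: Ax=y\},\qquad q(A)=\sup_{\|y\|_2=1}Q(y)<\infty .$$

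The function $Q$ is subadditive and homogeneous of degree $p$. Since $F$ is continuous and coercive, (2) has a global minimizer. We write $\hat x$ for any one of them.

### 2.2 Upper bound for residuals of global minimizers of (2)

We begin with the measure of noise size that suits (2).

**Definition 2.1** *For $w\in\mathbb R^m$, let*

$$\Gamma(w)=\sup_{y\ne0}\frac{\sum_j\min\{|w_j|,|y_j|\}}{\|y\|_2^p},\qquad \sigma(w)=\left(\frac{\Gamma(w)}{m^\gamma}\right)^{1/(1-p)} .$$

The supremum may be restricted to vectors with each $y_j$ between $0$ and $w_j$. For these, the numerator equals $\|y\|_1=\|w\|_1-\|w-y\|_1$. In general $|w_j|-|w_j-y_j|\le\min\{|w_j|,|y_j|\}$. Hence $\Gamma(w)$ is the least constant such that

$$\|w\|_1-\|w-y\|_1\le\Gamma(w)\|y\|_2^p\qquad\forall y\in\mathbb R^m. \tag{5}$$

**Lemma 2.2** *For $w\ne0$, the supremum is attained at a clipped vector $y_j=\operatorname{sgn}(w_j)\min\{|w_j|,t\}$ with $t>0$. Moreover, for some $C$ depending only on $p$,*

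$$\|w\|_{r,\infty}^{1-p}\le\Gamma(w)\le C\|w\|_{r,\infty}^{1-p}.$$

*In particular, $\sigma(w)\asymp m^{-1/r}\|w\|_{r,\infty}$.*

**Proof** Among the restricted vectors with a given $\ell_1$ norm, a clipped vector has the least $\ell_2$ norm. Its ratio is continuous in $t$, tends to zero as $t\to0$, and is constant for large $t$. This proves attainment.

For the lower bound, let $y$ have magnitude $w_{(j)}$ on the $j$ largest entries of $w$ and vanish elsewhere. The ratio is then $(j^{1/r}w_{(j)})^{1-p}$.

For the upper bound, let $y$ be restricted, and put $W=\|w\|_{r,\infty}$ and $u=\|y\|_2$. If $u\ge W$, then $\|y\|_1\le\|w\|_1\le CW\le CW^{1-p}u^p$, because $r<1$. Otherwise take $j=\lceil(W/u)^{2(1-p)}\rceil$. Separating the $j$ largest entries of $w$ gives

$$\|y\|_1\le\sqrt j\,u+CWj^{1-1/r}\le CW^{1-p}u^p,$$

since $1-1/r=-p/(2(1-p))$. □

The next theorem shows that a global minimizer must fit the noise once $\Gamma(w)$ exceeds $\lambda q(A)$.

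**Theorem 2.3** *Suppose that $A$ has full row rank. Then every global minimizer of (2) satisfies*

$$\|b-A\hat x\|_{r,\infty}^{1-p}\le\Gamma(b-A\hat x)\le\lambda q(A).$$

*If $b=Ax^\circ+w$ with $w\neq0$, then*

$$\frac1m\|A(\hat x-x^\circ)\|_1\ge\left(1-\frac{\lambda q(A)}{\Gamma(w)}\right)\sigma(w).$$

**Proof** Let $\rho=b-A\hat x$. Given $y$, choose $z$ with $Az=y$ and $\|z\|_p^p\le q(A)\|y\|_2^p$. From $F(\hat x)\le F(\hat x+z)$ and subadditivity of the penalty,

$$\|\rho\|_1-\|\rho-y\|_1\le\lambda q(A)\|y\|_2^p .$$

Together with Lemma 2.2, this is the first claim.

For the second, we may assume $\lambda q(A)<\Gamma(w)$. Let $y$ be a clipped vector attaining $\Gamma(w)$, and let $h=\hat x-x^\circ$. Since $\rho=w-Ah$,

$$\Gamma(w)\|y\|_2^p-\|Ah\|_1\le\sum_j\min\{|\rho_j|,|y_j|\}\le\lambda q(A)\|y\|_2^p .$$

Also $\Gamma(w)\|y\|_2^p=\|y\|_1\le\sqrt m\|y\|_2$, so $\|y\|_2\ge\sqrt m\,\sigma(w)$. Therefore $\Gamma(w)\|y\|_2^p\ge m\sigma(w)$, and the claim follows. □

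By [16, Proposition 2.2 and Theorem 2.3], each nonzero entry of $\hat x$ satisfies $|\hat x_i|^{1-p}\ge\lambda p/\|A_i\|_1$. Eliminating $\lambda$ gives

$$\|b-A\hat x\|_{r,\infty}\le\big(q(A)\|A_i\|_1/p\big)^{1/(1-p)}|\hat x_i| .$$

Thus, for every $\lambda$, either $\hat x=0$ or $\|\hat x\|_2\ge c(A,p)\|b\|_\infty$. One unbounded outlier leaves only the zero solution and unbounded ones.

### 2.3 The random model

From now on $m\to\infty$, the integers $n$ and $k$ are functions of $m$, and the following assumptions are in force.

**(A1)** The entries of $A$ are i.i.d. $N(0,1)$. Moreover $n\ge2m$, $1\le k\le m$ and $k\log(en/k)=o(m)$.

**(A2)** The $w_j$ are i.i.d. and independent of $A$. Their law is fixed and satisfies $c_0t\le\mathbb P(|w_1|\le t)\le C_0t$ for $0<t\le1$, with constants $c_0,C_0>0$.

Any law with a density that is continuous and positive at zero satisfies (A2). "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ may change from line to line. They depend only on $p$, the noise law, and the parameters fixed in the statement at hand.

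Put

$$L=\log(n/m),\qquad s_0=m/L,\qquad \psi(s)=s\log(en/s),\qquad \omega(t)=\min\{t^2,t\}.$$

By (A1), $\log n=o(m)$ and $k=o(s_0)$. On $(0,n]$ the function $\psi$ increases and $\psi(s)/s$ decreases. Since $\psi(s_0)\le2m$, we have

$$\psi(s)\le2(m+sL),\qquad \psi(s)\le\max\{s,k\}\log(en/k). \tag{6}$$

Let $\Delta(h)=\|Ah-w\|_1-\|w\|_1$. The next lemma follows from standard empirical process arguments, of the kind used in [2, 14].

**Lemma 2.4** *There are constants $c_1,C_1>0$ such that w.h.p., for all $h\ne0$, with $t=\|h\|_2$ and $s=s(h)$,*

$$\|Ah\|_2\le C_1\big(\sqrt m\|h\|_2+\sqrt L\|h\|_1\big)\le C_1\sqrt m\big(1+\sqrt{s/s_0}\big)t, \tag{7}$$

$$c_1m\,\omega(t)-C_1t\sqrt{m\psi(s)}\le\Delta(h)\le C_1m\,\omega(t)+C_1t\sqrt{m\psi(s)}. \tag{8}$$

**Proof** For $1\le s\le n$, let $T_s=\{h:\|h\|_2\le1,\ \|h\|_1\le\sqrt s\}$. For a standard Gaussian vector $g$, we have $\mathbb E\sup_{T_s}g^Th\le C\sqrt{\psi(s)}$ by [10]. The Sudakov–Fernique inequality and Gaussian concentration [13] give

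$$\sup_{h\in T_s}\|Ah\|_2\le2\sqrt m+C\sqrt{\psi(s)} \tag{9}$$

with probability at least $1-e^{-m/2}$. A union bound over a dyadic grid gives (9) for all $s$ w.h.p. Taking $s=\|h\|_1^2/\|h\|_2^2$ and using (6) and (4) proves (7).

By symmetry of the Gaussian law, $\mathbb E\Delta(h)=m\phi(t)$, where

$$\phi(t)=\mathbb E\,(t|g_1|-|w_1|)_+=\mathbb E\int_0^{t|g_1|}\mathbb P(|w_1|\le u)\,du\asymp\omega(t).$$

The maps $u\mapsto|u-w_j|-|w_j|$ are $1$-Lipschitz and vanish at zero. Let $\nu=\log(en)\le\psi(s)$. Symmetrization, the contraction principle [7, Theorem 4.12] and Gaussian concentration yield

$$\Big\|\sup_{h\in tT_s}|\Delta(h)-\mathbb E\Delta(h)|\Big\|_{L^\nu}\le4t\sqrt m\,\Big\|\sup_{h\in T_s}g^Th\Big\|_{L^\nu}\le Ct\sqrt{m\psi(s)} .$$

By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $1/n$. A union bound over $O(\log^2n)$ dyadic pairs $(s,t)$ proves (8) for $m^{-1/2}\le t\le1$.

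Since $\Delta$ is convex and $\Delta(0)=0$, the ratio $\Delta(tu)/t$ is nondecreasing in $t$. For $t>1$, the lower bound therefore follows from the case $t=1$. The upper bound follows from $\Delta(h)\le\sqrt m\|Ah\|_2$ and (9). For $t<m^{-1/2}$, monotonicity gives $\Delta(\pm h)\le Ct\sqrt{m\psi(s)}$. Both bounds then follow from $\Delta(h)\ge-\Delta(-h)$ and $mt^2\le t\sqrt m$. □

## 3 The sharp constant in the $\ell_p$ quotient property

This section shows that the cost of interpolating a unit vector is described by

$$\kappa=\frac{2-p}{p}\,r^{p-1}\,\frac{m^{1-p}}{(2L)^{\gamma}}\ \asymp\ s_0^\gamma\,m^{-p/2}. \tag{10}$$

Only (A1) is used, since (7) does not involve the noise.

### 3.1 Upper bound by a damped greedy method

We choose one column from each of many disjoint groups, as in the encoding of sparse regression codes [12]. Each greedy step is damped by the factor $r$ of (3).

**Algorithm 1: Damped greedy interpolation of a unit vector $y$**

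Fix $\theta\in(0,1)$ and put $\mu=\theta\sqrt{2L}$. Choose disjoint sets $G_1,\dots,G_m$ of $\lfloor n/m\rfloor$ column indices each. Set $x=0$ and $\rho=y$. For $l=1,\dots,m$:

1) Look for $i\in G_l$ with $A_i^T\rho\ge\mu\|\rho\|_2$ and $\|A_i\|_2^2\le m/\theta$.

2) If there is one, take the first, set $x_i=r\theta\mu\|\rho\|_2/m$, and replace $\rho$ by $\rho-x_iA_i$.

**End**

**Theorem 3.1** *W.h.p., $q(A)\le C\kappa$. If $n/m\to\infty$, then for each fixed $\varepsilon>0$, w.h.p. $q(A)\le(1+\varepsilon)\kappa$.*

**Proof** Fix $\theta\in(0,1)$ and $\zeta\in(0,1/4]$. Suppose first that $L\ge L_0$, where $L_0=L_0(p,\theta,\zeta)$ is large.

A successful step multiplies $\|\rho\|_2^2$ by at most $1-\beta$, where $\beta=r(2-r)\theta\mu^2/m=o(1)$. Since $2/(2-r)=2-p$, the output always satisfies

$$\|x\|_p^p\le\frac{(r\theta\mu/m)^p}{1-(1-\beta)^{p/2}}\le\frac{2(r\theta\mu/m)^p}{p\beta}=\theta^{2p-3}\kappa\le\theta^{-3}\kappa .$$

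The columns in $G_l$ are independent of the current $\rho$. A column qualifies if its component along $\rho$ lies in $[\mu,\mu+1]$ and its orthogonal part has squared norm at most $m/\theta-(\mu+1)^2$. As $\mu^2/2=\theta^2L=o(m)$, this has probability at least $e^{-\theta L}$ for large $L_0$ and $m$. Given the past, each step thus fails with probability at most

$$\pi_L=\exp(-\lfloor e^L\rfloor e^{-\theta L}),$$

which tends to zero as $L\to\infty$.

With probability at least $1-2^m\pi_L^{m/2}$, at least $m/2$ steps succeed. In that case $\|y-Ax\|_2\le e^{-\beta m/4}\le\zeta$ for large $L_0$. Take a $\zeta$-net of the unit sphere with at most $(3/\zeta)^m$ points. For large $L_0$, a union bound shows that w.h.p. the algorithm succeeds at every point of the net.

Every unit vector is then within $2\zeta$ of some $Ax$ with $\|x\|_p^p\le\theta^{-3}\kappa$. By subadditivity,

$$q(A)\le\theta^{-3}\kappa+(2\zeta)^pq(A).$$

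Taking $\theta$ near $1$ and $\zeta$ small proves the second claim. Taking $\theta=1/2$ and $\zeta=1/4$ proves the first claim for $L\ge L_0$.

For $L<L_0$, use only the first $2m$ columns. Their smallest singular value is at least $0.4\sqrt m$ w.h.p. [13]. The least-norm solution gives $q(A)\le(2m)^\gamma(0.4\sqrt m)^{-p}\le C\kappa$. □

### 3.2 A matching lower bound

The following inequality limits the progress made by any single column. It also explains the damping factor in Algorithm 1.

**Lemma 3.2** *Let $\rho,a\in\mathbb R^m$ be linearly independent with angle $\vartheta$, and put $\tau=-\log\sin^2\vartheta$. Then for every $\xi\in\mathbb R$,*

$$\|\rho\|_2^p-\|\rho-\xi a\|_2^p\le\frac{p\,r^{1-p}}{2-p}\,\|\xi a\|_2^p\,\tau^\gamma .$$

**Proof** Normalize $\|\rho\|_2=1$ and let $z=|\cos\vartheta|$, so that $z^2=1-e^{-\tau}$. The left side is positive only if $\xi a^T\rho>0$ and $\|\xi a\|_2=\nu z$ with $0<\nu<2$. In that case $\|\rho-\xi a\|_2^2=1-\nu(2-\nu)z^2$.

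The function $u\mapsto1-(1-uz^2)^{p/2}$ is convex on $[0,1]$ and vanishes at zero. Hence the left side is at most $\nu(2-\nu)(1-e^{-p\tau/2})$. By Hölder's inequality,

$$1-e^{-p\tau/2}=\frac p2\int_0^\tau e^{-pu/2}\,du\le\frac p2\,\tau^\gamma\Big(\int_0^\tau e^{-u}\,du\Big)^{p/2}=\frac p2\,\tau^\gamma z^p .$$

Finally, $\nu(2-\nu)z^p=\nu^{1-p}(2-\nu)\|\xi a\|_2^p$. The factor $\nu^{1-p}(2-\nu)$ attains its maximum $2r^{1-p}/(2-p)$ at $\nu=r$. □

We combine this lemma with a union bound over all initial segments of a coefficient vector, an idea familiar from the generalized random energy model [5]. Some restriction on $y$ is needed, since a column of $A$ is cheap to represent.

**Theorem 3.3** *Suppose that $n/m\to\infty$. For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that w.h.p.*

$$Q(y)\ge(1-\varepsilon)\kappa\|y\|_2^p\qquad\text{whenever }\ \|y\|_1\le\delta\sqrt m\,\|y\|_2 .$$

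**Proof** Fix a small $\zeta\in(0,1)$. The $o(m)$ terms below may depend on $\zeta$, but the constants $C$ do not.

*Step 1: discretization.* The set of unit vectors with $\|y\|_1\le\delta\sqrt m$ has Gaussian width at most $C\delta\sqrt{m\log(e/\delta^2)}$. By Sudakov's inequality [13], for small $\delta$ it contains a $\zeta$-net $\mathcal Y$ with $|\mathcal Y|\le e^{\zeta m}$.

Put $u=\zeta\sqrt L/m$ and

$$\mathcal X=\{x\in u\mathbb Z^n:\|x\|_p^p\le\kappa\},\qquad N=\kappa/u^p\le C\zeta^{-p}m/L .$$

A vector in $\mathcal X$ has at most $N=o(m)$ nonzero entries. The number of vectors with exactly $i$ nonzero entries is at most

$$\binom ni e^N\Big(\sum_{z\in\mathbb Z}e^{-|z|^p}\Big)^i\le\exp(iL+o(m)), \tag{11}$$

uniformly in $i\le N$. Here we used $\log\binom ni\le iL+i\log(em/i)$.

*Step 2: angles.* Fix $y\in\mathcal Y$ and $x\in\mathcal X$ with $i$ nonzero entries. List the support as $j_1,\dots,j_i$ in order of decreasing $|x_j|$, breaking ties by index. Put

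$$\rho_0=y,\qquad \rho_l=\rho_{l-1}-x_{j_l}A_{j_l},\qquad \tau_l=-\log\sin^2\angle(\rho_{l-1},A_{j_l}).$$

Each $A_{j_l}$ is independent of the earlier columns. So the variables $e^{-\tau_l}$ are i.i.d. with law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{m-1}2,1)$, so $\frac{m-1}2\tau_l$ is dominated by a standard exponential variable. Chernoff's bound with parameter $1-1/L$ gives

$$\mathbb P\Big(\tfrac{m-1}2\sum_{l\le i}\tau_l>iL+2\zeta m\Big)\le L^ie^{-(1-1/L)(iL+2\zeta m)}\le e^{-iL-2\zeta m+o(m)} .$$

Put $\bar\tau=2L/(m-1)$. By (11) and a union bound, w.h.p.

$$\sum_{l\le i}\tau_l\le i\bar\tau+5\zeta \tag{12}$$

for all $y\in\mathcal Y$ and $x\in\mathcal X$. Every initial segment of $x$ again belongs to $\mathcal X$ and has the same ordering. Hence (12) holds for every $i\le\|x\|_0$.

*Step 3: summation.* Let $i_0=\min\{\lceil\sqrt\zeta/\bar\tau\rceil,\|x\|_0\}$. For large $m$, (12) gives $\sum_{l\le i_0}\tau_l\le7\sqrt\zeta$. Since $\|\rho_l\|_2\ge e^{-\tau_l/2}\|\rho_{l-1}\|_2$, we get $\|\rho_{i_0}\|_2^p\ge1-4\sqrt\zeta$.

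For $i_0<i\le\|x\|_0$, (12) and Jensen's inequality give

$$\sum_{i_0<l\le i}\tau_l^\gamma\le i\big((1+5\sqrt\zeta)\bar\tau\big)^\gamma .$$

The numbers $|x_{j_l}|^p$ are nonincreasing, so summation by parts yields

$$\sum_{l>i_0}|x_{j_l}|^p\tau_l^\gamma\le\big((1+5\sqrt\zeta)\bar\tau\big)^\gamma\|x\|_p^p .$$

Since $\log n=o(m)$, w.h.p. $\max_j\|A_j\|_2\le(1+o(1))\sqrt m$. By (10), $\kappa^{-1}=\frac{pr^{1-p}}{2-p}m^{p/2}(2L/m)^\gamma$. Summing Lemma 3.2 over $l>i_0$ therefore gives

$$\|\rho_{i_0}\|_2^p-\|y-Ax\|_2^p\le(1+6\sqrt\zeta)\|x\|_p^p/\kappa .$$

As $\|x\|_p^p\le\kappa$, it follows that

$$\|x\|_p^p/\kappa\ge1-\|y-Ax\|_2^p-10\sqrt\zeta\qquad\forall x\in\mathcal X,\ y\in\mathcal Y. \tag{13}$$

*Step 4: rounding.* Suppose that $Ax=y$, where $\|y\|_2=1$, $\|y\|_1\le\delta\sqrt m$ and $\|x\|_p^p\le\kappa$. Round the entries of $x$ toward zero to get $\tilde x\in\mathcal X$, and put $d=x-\tilde x$. Since $|d_j|\le\min\{u,|x_j|\}$,

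$$\|d\|_1\le u^{1-p}\kappa\le C\zeta^{1-p}/\sqrt L,\qquad \|d\|_2^2\le u^{2-p}\kappa\le C\zeta^{2-p}/m .$$

By (7), $\|Ad\|_2\le C\zeta^{1-p}$. Apply (13) to $\tilde x$ and the point of $\mathcal Y$ nearest to $y$. This gives

$$\|x\|_p^p/\kappa\ge1-(\zeta+C\zeta^{1-p})^p-10\sqrt\zeta,$$

which exceeds $1-\varepsilon$ for small $\zeta$. □

**Corollary 3.4** *If $n/m\to\infty$, then $q(A)/\kappa\to1$ in probability. Likewise, $Q(y)/\kappa\to1$ in probability for every deterministic sequence of unit vectors $y$.*

**Proof** By rotation invariance, take $y$ to be the first coordinate vector. Now apply Theorems 3.1 and 3.3. □

## 4 Error of global minimizers of (2)

We write $\sigma=\sigma(w)$ and introduce two levels of regularization,

$$\lambda_0=m^{p/2}\log^\gamma(en/k),\qquad \lambda_*=\Gamma(w)/\kappa .$$

Let $R(\lambda)$ be the positive solution of $m\,\omega(R)=\lambda k^\gamma R^p$. Explicitly,

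$$R(\lambda)=\max\big\{(\lambda k^\gamma/m)^{1/(2-p)},\ (\lambda k^\gamma/m)^{1/(1-p)}\big\}.$$

For large $m$, $R(\lambda_0)=\sqrt{\psi(k)/m}$, which is the usual rate of sparse estimation. From (10),

$$\frac{\lambda_*}{\lambda_0}\asymp\Big(\frac{\sigma^rL}{\log(en/k)}\Big)^{\gamma},\qquad R(\lambda_*)\asymp\Big(\frac{\sigma^rkL}{m}\Big)^{1/2}+\Big(\frac{\sigma^rkL}{m}\Big)^{1/r}. \tag{14}$$

By Lemma 2.2 and (A2), $\sigma\ge2^{-1/r}w_{(\lceil m/2\rceil)}\ge c$ w.h.p. On this event,

$$R(\lambda_*)\le C\sigma\sqrt{kL/m}=o(1)\,\sigma. \tag{15}$$

### 4.1 The breakdown threshold

Let $x^\circ$ be $k$-sparse with support $S$. Subadditivity gives $\|x^\circ+h\|_p^p-\|x^\circ\|_p^p\ge\|h\|_p^p-2\|h_S\|_p^p$. With $t=\|h\|_2$ and $s=s(h)$, it follows that

$$F(x^\circ+h)-F(x^\circ)\ge\Delta(h)+\lambda(s^\gamma-2k^\gamma)t^p. \tag{16}$$

We first show that the tails play no role in directions of small effective sparsity.

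**Proposition 4.1** *There are $c_2>0$ and $C_2\ge1$ such that w.h.p., for all $\lambda\ge C_2\lambda_0$, all $k$-sparse $x^\circ$ and all $h\neq0$ with $s(h)\le c_2s_0$,*

$$F(x^\circ+h)-F(x^\circ)\ge\tfrac12c_1m\,\omega(\|h\|_2)-3\lambda k^\gamma\|h\|_2^p .$$

**Proof** For $c_2<1$ we have $\psi(c_2s_0)\le c_2m(2+\log_2(1/c_2))$. Choose $c_2$ so small that $C_1\sqrt{m\psi(c_2s_0)}\le c_1m/2$. For $t\ge1$, the claim follows from (8) and (16).

For $t<1$, Young's inequality and (6) give

$$C_1t\sqrt{m\psi(s)}\le\tfrac12c_1mt^2+Cm^{p/2}\psi(s)^\gamma t^p\le\tfrac12c_1mt^2+C_2\lambda_0(s^\gamma+k^\gamma)t^p .$$

Again (8) and (16) give the claim. □

We can now state the main theorem.

**Theorem 4.2** *Assume (A1) and (A2). Let $K$ be a sufficiently large constant, or, if $n/m\to\infty$, any constant larger than $1$. There are $c,C>0$ such that w.h.p. the following hold for all $k$-sparse $x^\circ$, all $\lambda>0$ and all global minimizers of (2).*

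(i) *If $\lambda\ge\max\{K\lambda_*,C\lambda_0\}$, then $\|\hat x-x^\circ\|_2\le CR(\lambda)$.*

(ii) *If $\lambda\le\lambda_*/K$, then $\|\hat x-x^\circ\|_2\ge c\,\sigma$.*

**Proof** Put $h=\hat x-x^\circ$ and $y=Ah$.

(i) We may assume $h\ne0$. If $s(h)\le c_2s_0$, the claim follows from Proposition 4.1 and $F(\hat x)\le F(x^\circ)$. We show that $s(h)>c_2s_0$ is impossible.

In that case, (16) and $k=o(s_0)$ give

$$-\Delta(h)\ge(1-o(1))\lambda\|h\|_p^p>0, \tag{17}$$

where the $o(1)$ term is deterministic. By (7), (10) and $\gamma>p/2$, there is $C_3\ge1$ with

$$\|y\|_2^p\le Cm^{p/2}(s(h)/s_0)^\gamma\|h\|_2^p\le C_3\|h\|_p^p/\kappa. \tag{18}$$

Now (5) gives $-\Delta(h)\le C_3\lambda_*\|h\|_p^p$. This contradicts (17) if $K\ge2C_3$.

Next let $n/m\to\infty$ and $K>1$. Choose $\varepsilon$ with $(1-\varepsilon)K>1$, and take $\delta$ from Theorem 3.3. If $\|y\|_1\le\delta\sqrt m\|y\|_2$, then $\|h\|_p^p\ge Q(y)\ge(1-\varepsilon)\kappa\|y\|_2^p$. So (5) gives $-\Delta(h)\le\lambda_*\|h\|_p^p/(1-\varepsilon)$, which contradicts (17).

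Suppose instead that $\|y\|_1>\delta\sqrt m\|y\|_2$. Fix $M$ with $\mathbb P(|w_1|>M)<\delta^2/16$. W.h.p., the set $J=\{j:|w_j|>M\}$ has at most $\delta^2m/16$ elements. Then $\|y_J\|_1\le\|y\|_1/4$, and

$$0>\Delta(h)\ge\|y\|_1-2\|y_J\|_1-2mM\ge\tfrac12\|y\|_1-2mM .$$

Thus $\|y\|_1\le4mM$. Using (18) and $m^\gamma/\kappa\le C\lambda_0$, we get

$$-\Delta(h)\le\|y\|_1\le(4mM)^{1-p}(\sqrt m\|y\|_2)^p\le C'\lambda_0\|h\|_p^p .$$

This contradicts (17) if $\lambda\ge2C'\lambda_0$.

(ii) By Theorem 3.1, w.h.p. $q(A)\le K'\kappa$ for a constant $K'<K$. Theorem 2.3 gives

$$\|Ah\|_2\ge(1-K'/K)\sqrt m\,\sigma .$$

It remains to show that $\|Ah\|_2\le C\sqrt m\|h\|_2$.

Let $z=h_{S^c}=\hat x_{S^c}$. Compare $\hat x$ with $\hat x_S+z'$, where $Az'=Az$. The loss is unchanged, so optimality gives $\|z\|_p^p\le q(A)\|Az\|_2^p$. If $z\ne0$, then (7) and (10) yield

$$(s(z)/s_0)^\gamma\le C\big(1+\sqrt{s(z)/s_0}\big)^p .$$

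Since $\gamma>p/2$, this forces $s(z)\le Cs_0$. By (4), $\|h\|_1\le(\sqrt k+C\sqrt{s_0})\|h\|_2$, and (7) completes the proof. □

Small values of $\lambda$ therefore fit the noise. The next theorem shows that all other values lose a signal that is smaller than $R(\lambda_*)$. We call $x^\circ$ *flat* if it has exactly $k$ nonzero entries, all of the same magnitude.

**Theorem 4.3** *Assume (A1) and (A2), and fix $\beta>0$. There is $c_3>0$ such that w.h.p. the following holds. If $\lambda_*\ge\beta\lambda_0$ and $x^\circ$ is flat with $\|x^\circ\|_2\le c_3R(\lambda_*)$, then*

$$\|\hat x-x^\circ\|_2\ge\tfrac12\|x^\circ\|_2$$

*for every $\lambda>0$ and every global minimizer of (2).*

**Proof** Take $K$ as in Theorem 4.2 and $c_3\le1$. For $\lambda\le\lambda_*/K$, the claim follows from Theorem 4.2(ii) and (15).

Let $\lambda>\lambda_*/K$. Put $t_0=\|x^\circ\|_2$ and $h=\hat x-x^\circ$, and suppose that $t=\|h\|_2<t_0/2$. At most $4k/9$ entries of $h$ exceed $3t_0/(4\sqrt k)$ in magnitude. So at least $k/2$ entries of $\hat x$ have magnitude at least $t_0/(4\sqrt k)$. Writing $\|\hat x\|_p^p=Dk^\gamma t_0^p$, we obtain $D\ge1/8$ and $\|h\|_p^p\le9Dk^\gamma t_0^p$.

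If $h\ne0$, then

$$t\sqrt{s(h)}=(\|h\|_p^p)^{1/(2-p)}\,t^{\,r}\le9D\sqrt k\,t_0 .$$

By (6) and (8), $-\Delta(h)\le CDt_0\sqrt{m\psi(k)}$. This also holds for $h=0$.

The inequality $F(\hat x)\le F(0)$ and (8) now give

$$\lambda Dk^\gamma t_0^p\le\Delta(-x^\circ)-\Delta(h)\le Cm\,\omega(t_0)+CDt_0\sqrt{m\psi(k)} .$$

Put $R_*=R(\lambda_*)$. Since $\lambda_*\ge\beta\lambda_0$, we have $R(\lambda_0)\le C\min\{R_*,1\}$. Dividing by $Dmt_0^p$ yields

$$\frac{\lambda k^\gamma}m\le Ct_0^{1-p}\big(\min\{t_0,1\}+R(\lambda_0)\big)\le Cc_3^{1-p}R_*^{1-p}\min\{R_*,1\}=Cc_3^{1-p}\,\frac{\lambda_*k^\gamma}m .$$

For small $c_3$, this contradicts $\lambda>\lambda_*/K$. □

### 4.2 Necessary and sufficient tail conditions

We now express the preceding theorems in terms of the noise law. The negative statements use the error under the best possible tuning,

$$\mathcal E(x^\circ)=\inf\{\|\hat x-x^\circ\|_2:\ \lambda>0,\ \hat x\text{ is a global minimizer of (2)}\}.$$

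Here $\lambda$ may depend on the data and even on $x^\circ$.

**Corollary 4.4** *Assume (A1) and (A2), and let $B=\sup_{t>0}t^r\,\mathbb P(|w_1|>t)$.*

(i) *Suppose that $B<\infty$. For each $\varepsilon>0$ there are $C,C'$ such that, for $\lambda=C\lambda_0$ and large $m$, with probability at least $1-\varepsilon$,*

$$\|\hat x-x^\circ\|_2\le C'\sqrt{k\log(en/k)/m}$$

*for all $k$-sparse $x^\circ$ and all global minimizers.*

(ii) *Suppose that $B=\infty$ and $\log(en/k)=O(L)$. Then there is a deterministic sequence of $k$-sparse signals for which $\mathcal E(x^\circ)$ is not $O_P(\sqrt{k\log(en/k)/m})$.*

**Proof** (i) We can couple the noise with i.i.d. uniform variables so that $|w_j|^r\le B/U_j$. Let $U_{1:m}\le\dots\le U_{m:m}$ be their order statistics. Then

$$\|w\|_{r,\infty}^r/m\le B\max_j\frac{j}{mU_{j:m}} .$$

By Daniels' theorem [4], this maximum exceeds $u\ge1$ with probability $1/u$. Hence $\sigma=O_P(1)$, and (14) gives $\lambda_*=O_P(\lambda_0)$. Apply Theorem 4.2(i).

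(ii) Choose $t_l\to\infty$ with $t_l^r\,\mathbb P(|w_1|>t_l)\to\infty$. Put $m_l=\lceil1/\mathbb P(|w_1|>t_l)\rceil$ and $M_l=t_l^r/m_l$, so that both tend to infinity. For $m=m_l$, we have $w_{(1)}>t_l$ with probability at least $1-1/e$.

On this event $\sigma^r\ge M_l$. For large $l$, (14) gives $\lambda_*\ge\lambda_0$ and $R(\lambda_*)\ge c\sqrt{M_l}\,R(\lambda_0)$. Apply Theorem 4.3 to a flat signal of norm $M_l^{1/4}R(\lambda_0)$. □

Consistency requires only half of this exponent.

**Corollary 4.5** *Assume (A1) and (A2), with $k$ fixed and $n=O(m)$. The following are equivalent.*

(a) *$t^{r/2}\,\mathbb P(|w_1|>t)\to0$ as $t\to\infty$.*

(b) *For some deterministic sequence $\lambda=\lambda(m)$, $\|\hat x-x^\circ\|_2\to0$ in probability, uniformly over $k$-sparse signals and global minimizers.*

(c) *$\mathcal E(x^\circ)\to0$ in probability for every deterministic sequence of $k$-sparse signals.*

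**Proof** In this regime $\lambda_*/m\asymp(\|w\|_{r,\infty}^r/m^2)^\gamma$. Also $\lambda_0=o(m)$, and $R(\lambda)\to0$ if and only if $\lambda=o(m)$.

Assume (a) and put $X_j=|w_j|^r$. Then $m\,\mathbb P(X_1>m^2)\to0$ and $\mathbb E\min\{X_1,m^2\}=o(m)$. Truncation and Markov's inequality give

$$\|w\|_{r,\infty}^r\le\sum_jX_j=o_P(m^2).$$

So some deterministic $\lambda=o(m)$ exceeds $\max\{K\lambda_*,C\lambda_0\}$ w.h.p. Theorem 4.2(i) gives (b), which clearly implies (c).

If (a) fails, choose $t_l\to\infty$ with $\mathbb P(|w_1|>t_l)\ge ct_l^{-r/2}$, and put $m_l=\lfloor t_l^{r/2}\rfloor$. For $m=m_l$, we have $w_{(1)}^r\ge m^2$ with probability bounded away from zero. On this event $\lambda_*\ge cm\ge\lambda_0$ and $R(\lambda_*)\ge c$. By Theorem 4.3, (c) fails for flat signals of a small constant norm. □

For power tails heavier than the critical one, we obtain both the rate and the threshold.

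**Corollary 4.6** *Assume (A1) and (A2). Suppose that $\mathbb P(|w_1|>t)\sim Bt^{-\alpha}$ with $B>0$ and $0<\alpha<r$. Put $\eta=kL\,m^{r/\alpha-2}$ and $\varrho_m=\eta^{1/2}+\eta^{1/r}$.*

(i) *Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process. With $\Gamma$ extended to infinite sequences by the same formula,*

$$\frac{\kappa\lambda_*}{(Bm)^{(1-p)/\alpha}}\ \longrightarrow\ \Gamma\big((T_j^{-1/\alpha})_{j\ge1}\big)\in(0,\infty)\qquad\text{in distribution.}$$

(ii) *We have $\mathcal E(x^\circ)=O_P(\varrho_m)$ uniformly over $k$-sparse signals. If $0<\varrho_m'=o(\varrho_m)$, then flat signals of norm $2\varrho_m'$ satisfy $\mathcal E(x^\circ)\ge\varrho_m'$ w.h.p.*

(iii) *Suppose that $n/m\to\infty$, and fix $K>1$. W.h.p., all global minimizers for all $k$-sparse signals have error at most $C\sigma\sqrt{kL/m}$ at $\lambda=K\lambda_*$, and error at least $c\sigma$ for $\lambda\le\lambda_*/K$. Here $\sigma$ is of exact order $m^{1/\alpha-1/r}$ in probability.*

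**Proof** Let $G$ be the nonincreasing quantile function of $|w_1|$. Then $G(u)\sim(B/u)^{1/\alpha}$ as $u\to0$, and $G(u)\le Cu^{-1/\alpha}$ on $(0,1)$. In distribution, we may write $w_{(j)}=G(T_j/T_{m+1})$ for $j\le m$, and we set $w_{(j)}=0$ for $j>m$.

Almost surely, $(Bm)^{-1/\alpha}w_{(j)}$ converges to $T_j^{-1/\alpha}$ and is bounded by a random constant times $j^{-1/\alpha}$. Since $\alpha<r$, dominated convergence gives convergence in $\ell_r$. Definition 2.1 implies $|\Gamma(u)-\Gamma(v)|\le\Gamma(u-v)$, and the bounds in Lemma 2.2 do not depend on the dimension. This proves (i).

By (i), $\sigma^r$ is of exact order $m^{r/\alpha-1}$ in probability. Since $\log(en/k)/L=O(\log m)$, (14) shows that $\lambda_*/\lambda_0\to\infty$ and that $R(\lambda_*)$ is of exact order $\varrho_m$, both in probability. Now (ii) follows from Theorem 4.2(i) at $\lambda=K\lambda_*$ and from Theorem 4.3. Part (iii) follows from Theorem 4.2 and (15). □

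## 5 The iterative reweighted $\ell_1$ method

The failure described above concerns global minimizers. We now show that Algorithm 4 of [16], which uses the approximation of Lu [9], preserves a good sparse start under arbitrary tails.

**Algorithm 2: The iterative reweighted $\ell_1$ method of [16]**

Choose $x^0$ and $\epsilon>0$ such that $u_\epsilon=(\epsilon/(\lambda n))^{(p-1)/p}$ satisfies $\lambda pu_\epsilon>\|A_i\|_1$ for all $i$. For $l=0,1,\dots$:

1) Put $v_i^l=\min\{u_\epsilon,|x_i^l|^{p-1}\}$, with $v_i^l=u_\epsilon$ if $x_i^l=0$.

2) Choose $x^{l+1}\in\operatorname{argmin}_x\{\|Ax-b\|_1+\lambda p\sum_iv_i^l|x_i|\}$.

**End**

The requirement on $\epsilon$ is condition (10) of [16]. The iterates do not increase an approximation $F_\epsilon$ with $F\le F_\epsilon\le F+\epsilon$; see [9] and [16, (26)]. Hence $F(x^l)\le F(x^0)+\epsilon$ for all $l$.

**Theorem 5.1** *Assume (A1) and (A2), and fix $M\ge1$. There is $C$ such that w.h.p. the following holds for all $\lambda\ge C_2\lambda_0$ and all $k$-sparse $x^\circ$. If $\epsilon\le1$, $\|x^0\|_0\le Mk$ and $\|x^0-x^\circ\|_2\le MR(\lambda)$, then all iterates of Algorithm 2 satisfy $\|x^l-x^\circ\|_2\le CR(\lambda)$.*

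**Proof** Suppose that $x_i^l=0$. Setting $x_i$ to zero in the subproblem raises the loss by at most $\|A_i\|_1|x_i|$ and lowers the penalty by $\lambda pu_\epsilon|x_i|$. Hence $x_i^{l+1}=0$. So $h^l=x^l-x^\circ$ has at most $(M+1)k\le c_2s_0$ nonzero entries for large $m$.

Put $R=R(\lambda)$ and $V=m\,\omega(R)=\lambda k^\gamma R^p$. Since $R(\lambda_0)\le\min\{R,1\}$, we have $R\sqrt{m\psi(k)}\le V$ and $\epsilon\le1\le\psi(k)\le V$. By (8),

$$F(x^l)-F(x^\circ)\le\Delta(h^0)+\lambda\|h^0\|_p^p+\epsilon\le CV .$$

Suppose that $\|h^l\|_2=\xi R$ with $\xi\ge1$. Proposition 4.1 gives $\frac12c_1\xi-3\xi^p\le C$. Thus $\xi$ is bounded by a constant. □

Under the conditions of [14], such a start is obtained by keeping the $k$ largest entries of the $\ell_1$-penalized estimator and choosing $\lambda$ with $R(\lambda)\asymp\sqrt{k\log n/m}$.

Now consider the noise of Corollary 4.6 with $\lambda=C_2\lambda_0$. From a start as in Theorem 5.1, the error of every iterate tends to zero. Yet the error of every global minimizer of the same objective tends to infinity in probability.

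## 6 Concluding remarks

We have characterized the noise that global minimizers of $\ell_1-\ell_p$ minimization tolerate under Gaussian measurements. In the regimes of Corollaries 4.4 and 4.5, the critical tail index is $2(1-p)/(2-p)$ for the usual rate and $(1-p)/(2-p)$ for consistency. Both tend to zero as $p\to1$, in agreement with the moment-free theory of the convex problem.

Two questions remain open. When $n/m$ stays bounded, we locate the breakdown threshold only up to a constant factor. In addition, Theorem 2.3 holds for every matrix of full row rank, but our matching error bounds are proved only for Gaussian matrices.
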